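# The Hereditary Safe Bayesian: every submodel at its own learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On i.i.d. data, Grünwald's Safe Bayesian algorithm matches the risk bound of generalized Bayes at the model's unknown critical learning rate. We give a tuning-free estimator for which such a bound holds simultaneously in every submodel containing its output, each with its own best approximation and its own critical rate. This yields fast rates when the best approximation is not unique, where the Safe Bayesian is provably slow. The result extends to arbitrary stochastic processes. The ln ln n term of the original bound disappears for i.i.d. data, and is unavoidable in general.

## 1 Introduction

**Problem 1: One Learning Rate for the Whole Model** Under misspecification, the Bayesian posterior need not concentrate near the best approximation $q$ of the truth (Grünwald and Langford, 2007). Raising the likelihood to a power $\eta$ below a critical value $\eta_{\rm crit}$ repairs this. Grünwald (2012), G12 below, showed that his Safe Bayesian algorithm has excess risk of order $(\text{complexity}+\ln\ln n)/(n\eta_{\rm crit})$ without knowing $\eta_{\rm crit}$.

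However, $\eta_{\rm crit}$ is a worst case over the entire model, measured from a single $q$. Suppose two different elements are tied for best, a classical phenomenon under misspecification (Berk, 1966; Yang, 2007). Then the guarantee is no better than $n^{-1/2}$, however easy the model is near each of them. Later adaptive results, which rest on Bernstein conditions, have the same limitation.

**Problem 2: Dependent Data** The Safe Bayesian and its online successors obtain an estimator by averaging their predictions over time. Hold-out methods fit on one part of the sample and test on another. Both need the parts of the sample to resemble each other. G12 suggests an extension to non-i.i.d. misspecification, as studied by Shalizi (2009), but does not carry it out.

**The Hereditary Safe Bayesian** We handle both problems with one estimator. It draws candidates from the prior, and replaces its current choice whenever a candidate is significantly better. Theorem 1 shows that the elements which truly beat the output at significance level $t$ have prior mass at most $e^{-t}$. No condition on the true distribution is needed.

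Our main result, Theorem 2, deduces that the bound of G12 is *hereditary*. On a single event of high probability, it holds for every submodel containing the output, with no charge for the number of submodels. For the full model and i.i.d. data it gives the bound of G12, up to an absolute constant, without the $\ln\ln n$ term, Cesàro averaging or dependence on the order of the data.

Theorem 3 shows that a new algorithm is needed. Neither the Safe Bayesian nor any other rule that selects one generalized posterior has this property.

Section 2 defines the algorithm, and Section 3 introduces the critical rate of a submodel. Sections 4 and 5 contain the results, and Section 6 compares them with earlier work. Theorems 1 and 2 are proved in Section 7, and Theorem 3 in Appendix A.

## 2 Preliminaries; The Algorithm

**Sequential Setting** The outcomes $Z^n=(Z_1,\dots,Z_n)$, $n\ge2$, lie in a standard Borel space and have an arbitrary joint distribution $P^*$. We write $\mathbf E_i$ for expectation over $Z_i$ under a fixed regular conditional distribution given $Z^{i-1}$.

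A *predictor* $p$ is a sequence of positive measurable functions $p(z_i\mid z^{i-1})$. These need not integrate to one, so a general loss $\ell$ is covered by $p=e^{-\ell}$. The model is a jointly measurable family $\{p_\theta:\theta\in\Theta\}$ with prior $\Pi$. In *the i.i.d. case*, the $Z_i$ are i.i.d. and all predictors depend on $z_i$ only.

For predictors $p',p$, let $f_i=\ln p'(Z_i\mid Z^{i-1})-\ln p(Z_i\mid Z^{i-1})$ and define

$$
D^*(p'\|p)=\frac1n\sum_{i=1}^n\mathbf E_i[f_i],\qquad
\sigma(p',p)=\Big(\frac1n\sum_{i=1}^n\mathbf E_i[f_i^2]\Big)^{1/2},\qquad
\Delta(p',p)=\sup_{i,z^i}|f_i| .
$$

In the i.i.d. case $D^*$ is the generalized KL divergence, that is, the excess risk of $p$ over $p'$. In general it is the average conditional excess risk along the observed path, and is random. Dropping the operators $\mathbf E_i$ gives the observable versions $\hat D$ and $\hat\sigma$. For $t>0$ put

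$$
d_t=\sigma\sqrt{t/n}+4\Delta\,t/n,\qquad \hat d_t=\hat\sigma\sqrt{t/n}+4\Delta\,t/n. \tag{1}
$$

We write $\theta$ for $p_\theta$ in the arguments. Both $d_t$ and $\hat d_t$ are pseudometrics, and $\sqrt a\,d_t\le d_{at}\le a\,d_t$ for $a\ge1$. Both divergences are additive: $D^*(p''\|p)=D^*(p''\|p')+D^*(p'\|p)$, and likewise for $\hat D$.

We say that $\theta'$ *defeats* $\theta$ *at level* $t$ if

$$\hat D(\theta'\|\theta)>8\,\hat d_t(\theta',\theta).$$

**Algorithm 1: The Hereditary Safe Bayesian.**

```
Input: data z_1,...,z_n, model {p_θ}, prior Π.
Draw θ from Π.
for k = 1, 400, 400², ... as long as 8k ≤ n do          ("stage k")
    repeat ⌈exp(2k)⌉ times
        Draw θ' from Π, independently of the data and of earlier draws.
        If θ' defeats θ at level 8k, set θ := θ'.
Output the current θ.
```

We call the output $\hat\theta$. Its law given the data is a randomized estimator in the sense of G12. In the i.i.d. case this law does not depend on the order of the data. All probabilities below are over the data and the draws.

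Up to a constant factor, $\hat d_t$ equals $\min_{0<\eta\le1/\Delta}\{\eta\hat\sigma^2+t/(n\eta)\}$. In this sense every comparison runs at its own learning rate.

**Condition on the Model** We assume that $\Delta(\theta,\theta')$ is measurable and finite for each pair. G12 assumes that it is uniformly bounded.

Throughout, $C$ and $c$ are positive absolute constants whose values may change. For $0<\delta<1$ we set

$$
t_\delta=\ln\frac{e\Lambda}{\delta},\qquad
\Lambda=\begin{cases}1&\text{in the i.i.d. case,}\\ 1+\lceil\frac12\log_2n\rceil&\text{otherwise.}\end{cases}
$$

The algorithm uses neither $\delta$ nor $\Lambda$.

## 3 The Critical Rate of a Submodel — Extended Introduction

**Our Goal** A *submodel* is a measurable set $\Theta'\subseteq\Theta$ with $\Pi(\Theta')>0$, together with a predictor $q$ such that $b:=\sup_{\theta\in\Theta'}\Delta(q,\theta)<\infty$. Typically $q$ is a best approximation for $\Theta'$, meaning $\inf_{\theta\in\Theta'}D^*(q\|\theta)=0$, but we do not require this. If $\hat\theta\in\Theta'$, we want to bound $D^*(q\|\hat\theta)$ using properties of $\Theta'$ only.

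**The Critical Learning Rate** For $u\ge0$, let $\eta_{\rm crit}(u;\Theta')$ be the supremum of the $\eta\ge0$ such that

$$
\frac1n\sum_{i=1}^n\mathbf E_i\left[\Big(\frac{p_\theta(Z_i\mid Z^{i-1})}{q(Z_i\mid Z^{i-1})}\Big)^{\eta}\right]\le e^{u/n}
\qquad\text{for all }\theta\in\Theta'. \tag{2}
$$

By Jensen's inequality and continuity, (2) holds for every finite $\eta$ between $0$ and this supremum. In the i.i.d. case with $\Theta'=\Theta$, this is the definition in G12, except that we do not cap $\eta$ at 1. For dependent data, (2) constrains only an average along the observed path.

Put $C_\eta=2+2\eta b$. In the i.i.d. case, define the Bayesian redundancy of the submodel by

$$
\operatorname{RED}_n(\eta;\Theta')=\frac1\eta\,\mathbf E^*\Big[-\ln\int_{\Theta'}\prod_{i=1}^n\Big(\frac{p_\theta(Z_i)}{q(Z_i)}\Big)^{\eta}\,\Pi(d\theta)\Big].
$$

**The Result that we Strengthen** The $\eta$-generalized posterior $\Pi\mid Z^i,\eta$ has $\Pi$-density proportional to $\prod_{j\le i}p_\theta^\eta(Z_j)$. Let $V$ be twice the largest likelihood ratio in the model. The Safe Bayesian minimizes

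$$\sum_{i=1}^n\mathbf E_{\theta\sim\Pi\mid Z^{i-1},\eta}[-\ln p_\theta(Z_i)] \tag{3}$$

over $\eta\in\{2^{-j}:0\le j\le\lceil\log_2(2\sqrt n\ln V)\rceil\}$. It returns the Cesàro average $\breve W_{\rm safe}$ of the $n$ posteriors at the minimizer $\hat\eta$.

Consider the i.i.d. case, with $q$ a best approximation for $\Theta$ and $b\le\ln V$. Theorem 2 of G12, through its Corollary 1, gives for $\eta\le\min\{1,\eta_{\rm crit}(u;\Theta)\}/4$

$$
\mathbf E^*\mathbf E_{\theta\sim\breve W_{\rm safe}}[D^*(q\|\theta)]\le
\frac{(2+4\eta\ln V)^2}{n}\Big(\operatorname{RED}_n(\eta;\Theta)+\frac{u+O(\ln\ln n)}{\eta}\Big). \tag{4}
$$

*Example 1.* **[Ties]** Suppose some $\theta$ has $D^*(q\|\theta)=0$ but $\sigma(q,\theta)>0$. Inequality (11) below then forces $\eta=O(\sqrt{u/n})$ in (4). Jensen's inequality gives $\eta\operatorname{RED}_n\ge-u/2$. So the right side of (4) is at least of order $(u+1)/(n\eta)$, and hence of order at least $n^{-1/2}$, for every admissible $u$ and $\eta$.

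## 4 First Result: Few Predictors Beat the Output

**Theorem 1.** *Let $C_0=64000$. For every model, prior, $P^*$ and $\delta$, with probability at least $1-\delta$,*

$$
\Pi\big\{\theta:\ D^*(\theta\|\hat\theta)>C_0\,d_t(\theta,\hat\theta)\big\}\le e^{-t}
\qquad\text{for all }t\ge t_\delta. \tag{5}
$$

In particular, every set $A$ of positive prior mass contains a $\theta$ with

$$
D^*(\theta\|\hat\theta)\le C_0\,d_t(\theta,\hat\theta),\qquad t=t_\delta-\ln\Pi(A). \tag{6}
$$

The set $A$ may be chosen after seeing $\hat\theta$. The distance in (6) is measured from $\hat\theta$ itself, yet the complexity of $\hat\theta$ does not appear. We can therefore compare $\hat\theta$ with whichever good predictors happen to lie near it.

*Example 2.* **[PAC-Bayesian form]** On the event (5), every distribution $W$ on $\Theta$ satisfies

$$
\mathbf E_{\theta\sim W}[D^*(\theta\|\hat\theta)]\le
C_0\sqrt{\frac tn\,\mathbf E_{\theta\sim W}[\sigma^2(\theta,\hat\theta)]}+\frac{4C_0\Delta_W\,t}{n},
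\qquad t=2\,\mathrm{KL}(W\|\Pi)+2t_\delta,
$$

where $\Delta_W$ is the $W$-essential supremum of $\Delta(\cdot,\hat\theta)$.

To see this, let $\tau(\theta)$ be the least $t'\ge t_\delta$ with $D^*(\theta\|\hat\theta)\le C_0d_{t'}(\theta,\hat\theta)$. Integrating (5) gives $\mathbf E_\Pi[e^{\tau/2}]\le e^{t_\delta/2}+e^{-t_\delta/2}\le e^{t_\delta}$. The Donsker–Varadhan inequality then gives $\mathbf E_W[\tau]\le t$, and Cauchy–Schwarz gives the claim.

## 5 Main Result and Its Applications

**Theorem 2.** *For every model, prior, $P^*$ and $\delta$, the following holds with probability at least $1-\delta$. Simultaneously for all submodels $(\Theta',q)$ with $\hat\theta\in\Theta'$, all $u,\varepsilon\ge0$ and all finite $0<\eta\le\eta_{\rm crit}(u;\Theta')$,*

$$
D^*(q\|\hat\theta)\le3\varepsilon+\frac{C\,C_\eta}{n\eta}
\Big(-\ln\Pi\{\theta\in\Theta':D^*(q\|\theta)\le\varepsilon\}+u+t_\delta\Big). \tag{7}
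$$

In the i.i.d. case the prior mass can be replaced by the redundancy.

**Corollary 1.** *In the i.i.d. case, with probability at least $1-\delta$, simultaneously for all submodels with $\hat\theta\in\Theta'$, all $u\ge0$ and all finite $0<\eta\le\eta_{\rm crit}(u;\Theta')/2$,*

$$
D^*(q\|\hat\theta)\le\frac{C\,C_\eta}{n}\Big(\operatorname{RED}_n(\eta;\Theta')+\frac{u+\ln(e/\delta)}{\eta}\Big). \tag{8}
$$

*For $\Theta'=\Theta$, the bound also holds in expectation, with $\ln(e/\delta)$ replaced by 2.*

Thus the single choice $\Theta'=\Theta$ gives (4) up to an absolute constant, with one power of $C_\eta$ and no $\ln\ln n$. The proviso $\hat\theta\in\Theta'$ cannot be dropped, since a one-point submodel has infinite critical rate.

*Example 3.* **[Ties, Cont.]** Consider the i.i.d. case with $\Delta\le b_0$ on $\Theta\times\Theta$. Let $\mathcal Q$ be any set of best approximations for $\Theta$, and write $r(\theta)$ for the common value of $D^*(q\|\theta)$, $q\in\mathcal Q$. For some $\beta\in[0,1]$, assume that

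$$
\text{for every }\theta\text{ there is a }q\in\mathcal Q\text{ with }\sigma^2(q,\theta)\le B\,r(\theta)^\beta. \tag{9}
$$

The usual Bernstein condition demands one $q$ for all $\theta$. In the situation of Example 1 it fails for every $\beta>0$. For $\varepsilon>0$ let

$$
t=\ln(e/\delta)+\sup_{q\in\mathcal Q}\Big(-\ln\Pi\{\theta:r(\theta)\le\varepsilon,\ \sigma^2(q,\theta)\le B\varepsilon^\beta\}\Big).
$$

Then, with probability at least $1-\delta$,

$$
r(\hat\theta)\le C\Big(\varepsilon+(Bt/n)^{1/(2-\beta)}+b_0t/n\Big). \tag{10}
$$

Indeed, take the $q$ that (9) assigns to $\hat\theta$, and apply (6) to the set in the definition of $t$. If $r(\hat\theta)\ge2\varepsilon$, this gives

$$r(\hat\theta)/2\le2C_0\big(B\,r(\hat\theta)^\beta t/n\big)^{1/2}+4C_0b_0t/n,$$

and (10) follows. So the usual adaptive fast rates survive any number of ties.

For instance, let $\Theta=[0,1]^d$, let the prior density be bounded below, and let $\Delta$ be at most a multiple of Euclidean distance. Suppose $r$ is real-analytic near the cube. The Łojasiewicz inequality (Bierstone and Milman, 1988, Section 6) gives $a>0$ and $\kappa\ge2$ such that $r(\theta)\ge a\operatorname{dist}(\theta,\Theta_0)^\kappa$ on $\Theta$, where $\Theta_0=\{\theta\in\Theta:r(\theta)=0\}$. Hence (9) holds with $\beta=2/\kappa$.

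Taking $\varepsilon=1/n$ gives the rate $(\ln n/n)^{1/(2-\beta)}$, which is polynomially faster than $n^{-1/2}$ whatever the set $\Theta_0$. The rate persists if part of the prior is spent on an arbitrarily rich class of further predictors with bounded $\Delta$ and with $r$ bounded away from zero. Such a class can make maximum likelihood and standard Bayes inconsistent.

*Example 4.* **[Convex Submodels]** In the i.i.d. case, suppose the densities in $\Theta'$ form a convex set with best element $q$. Differentiating $\lambda\mapsto\mathbf E^*\ln((1-\lambda)q+\lambda p_\theta)$ at $0$ shows that $\eta_{\rm crit}(0;\Theta')\ge1$ (Li, 1999). So for every $P^*$, the output attains the rate of a well-specified model in every convex submodel that contains it. This holds however small $\eta_{\rm crit}(0;\Theta)$ is, and the algorithm is not told what the convex submodels are.

*Example 5.* **[Dependent Data]** Take binary classification with 0/1-loss, and let the covariates $X_i$ depend on the past in any way. Suppose some $\theta^*$ errs with probability at most $(1-h)/2$ given $X_i$ and the past, where $h\in(0,1]$ is unknown. Since $\cosh h-h\sinh h\le1$, condition (2) holds with $q=p_{\theta^*}$, $\eta=h$ and $u=0$. Therefore

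$$
D^*(\theta^*\|\hat\theta)\le C\,\frac{-\ln\Pi\{\theta^*\}+t_\delta}{nh}.
$$

No Cesàro average of the posteriors has such a guarantee. If all classifiers agree on the first half of the covariates, half of that average is the prior.

*Example 6.* **[Data-Dependent Priors]** In the i.i.d. case, let $q$ be a best approximation for $\Theta$. Let $\Pi$ be the average of distributions $W_1,\dots,W_m$ computed from an independent sample. Markov's inequality and (7) with $\varepsilon=2\mathbf E_{W_j}[D^*(q\|\theta)]$ give

$$
D^*(q\|\hat\theta)\le6\min_j\mathbf E_{W_j}[D^*(q\|\theta)]+\frac{C\,C_\eta}{n\eta}\big(\ln(2m)+u+t_\delta\big).
$$

This is the guarantee of hold-out selection. Taking the $W_j$ to be Cesàro averages on half of the data recovers, up to a constant, the form of Theorem 2 of G12 for arbitrary base estimators.

The next theorem shows that the gain does not come merely from a better analysis, and that the $\ln\ln n$ in $t_\delta$ is needed for dependent data.

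**Theorem 3.**

*(a) There is a fixed i.i.d. problem with four outcomes and two tied best approximations on which the Safe Bayesian, with or without Cesàro averaging, has expected excess risk at least $c/(\sqrt n\ln^2n)$ for all large $n$. Algorithm 1 has expected excess risk $O(e^{-cn})$.*

*(b) There is a fixed i.i.d. problem with $V<\infty$, a unique best approximation and $\eta_{\rm crit}(0;\Theta)\ge1$ such that, for every $n$, with probability at least $1/2$, all the posteriors $\Pi\mid Z^n,\eta$, $\eta\ge0$, have excess risk at least $1/(10\sqrt n)$. Algorithm 1 has expected excess risk $O(1/n)$.*

*(c) There is a two-element model with $\Delta\le2$ such that, for all large $n$ and every randomized estimator $\tilde\theta$, some process $P^*$ has the following property. With probability at least $1/50$, there are a $q$ in the model and an $\eta$ with $0<\eta\le\min\{1,\eta_{\rm crit}(0;\Theta)\}$ such that*

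$$D^*(q\|\tilde\theta)\ge\frac{\ln\ln n}{9n\eta}.$$

## 6 Related Work

The strongest earlier adaptive results known to us are of three kinds. Audibert (2004) and Catoni (2007) select a temperature by comparing Gibbs classifiers. Hold-out selection adapts to the margin (Massart, 2007). Squint attains the Bernstein rates online (Koolen et al., 2016), and Orabona (2026) removes the iterated logarithm from its data-independent bound.

The fast rates in this line of work assume a margin condition relative to one optimal predictor. For bounded losses, that is essentially equivalent to (2) for the whole model (van Erven et al., 2015), and under ties it yields only $n^{-1/2}$. The online results allow some dependence, but they concern a changing sequence of predictions rather than one element of the model. We know of no earlier hereditary bound, and no earlier estimator that achieves (7) for general processes without knowing $\eta$, even for $\Theta'=\Theta$.

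Koltchinskii (2006) showed that multiple minima are compatible with fast rates for empirical risk minimization in a class of controlled complexity. Condition (9) is in the spirit of his analysis, while (10) needs only prior mass. Arlot and Bartlett (2011) study margin conditions that vary between submodels, and show that competing with the best of several non-nested submodels is impossible in general. Theorem 2 is consistent with this, since it concerns only the submodels containing the output.

Several ingredients are borrowed. Moving only on a significant improvement goes back to Lepski (1990), and Audibert's iterative schemes are the closest relatives of Algorithm 1. The pairwise test is of empirical Bernstein type (Maurer and Pontil, 2009), analyzed by Freedman's (1975) method. The partial order built from a function and a metric is the one in Ekeland's (1974) variational principle. Lemma 2 is the shrinkage argument of nested sampling (Skilling, 2006), applied to a partial order. The new step is to use transitivity across significance levels, which removes the complexity of the output from (6).

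Our result has limits. The constants are large, and Algorithm 1 takes exponential time, so it establishes what is statistically possible and is not a practical method. We also need bounded pairwise log-likelihood ratios. Grünwald and Mehta (2020) treat unbounded losses for a known $\eta$, and their results are not subsumed.

## 7 Proofs

**Proof of Theorem 1** Call a pair $(\theta,\theta')$ *regular at level* $t$ if, for this pair,

$$|\hat D-D^*|\le3d_t\qquad\text{and}\qquad d_t/2\le\hat d_t\le2d_t.$$

For a regular pair, the definition of defeat gives two implications.

- (R1) If $\theta'$ defeats $\theta$ at level $t$, then $D^*(\theta'\|\theta)>8\hat d_t-3d_t\ge d_t$.
- (R2) If $D^*(\theta'\|\theta)>19d_t$, then $\hat D(\theta'\|\theta)>16d_t\ge8\hat d_t$, so $\theta'$ defeats $\theta$ at level $t$.

Let $\theta_{(k)}$ be the current element at the end of stage $k$. At most $2e^{2k}$ draws have been made by then, and they are independent of the data. Consider three events, all at level $8k$.

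1. All pairs of these draws are regular. By Lemma 1 below and a union bound, this fails with probability at most $8\Lambda e^{-4k}$.
2. For each of these draws $\theta$, the set of $\theta'$ such that $(\theta,\theta')$ is not regular has prior mass at most $e^{-k}/2$. By Lemma 1 and Fubini's theorem, this mass has mean at most $4\Lambda e^{-8k}$. By Markov's inequality and a union bound, the event fails with probability at most $16\Lambda e^{-5k}$.
3. The set of $\theta'$ that defeat $\theta_{(k)}$ has prior mass at most $e^{-k}/2$. By Lemma 2 below, this fails with probability at most $\exp(-e^k/2)\le e^{-k}$.

As $k\ge1$, the three failure probabilities sum to at most $1.7\Lambda e^{-k}$. So with probability at least $1-2\Lambda e^{-t_\delta}\ge1-\delta$, all three events hold at every stage $k\ge t_\delta$. Assume that they do.

Fix $t\ge t_\delta$, and let $k$ be the least power of 400 with $k\ge t$. Since $t\ge1$ we have $k\le400t$, and hence $20d_{8k}\le C_0d_t$. It therefore suffices to show that

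$$
G=\{\theta:D^*(\theta\|\hat\theta)>20\,d_{8k}(\theta,\hat\theta)\}
$$

has prior mass at most $e^{-k}$. If $8k>n$, then $d_{8k}\ge\Delta\ge D^*$ and $G$ is empty.

Otherwise stage $k$ is executed. Every later replacement occurs at a stage $k'\ge400k$. By event 1 for that stage and (R1), it satisfies

$$
D^*(\text{new}\,\|\,\text{old})>d_{8k'}(\text{new},\text{old})\ge20\,d_{8k}(\text{new},\text{old}).
$$

Sum over these replacements, using additivity of $D^*$ and the triangle inequality. This gives $D^*(\hat\theta\|\theta_{(k)})\ge20\,d_{8k}(\hat\theta,\theta_{(k)})$. By the same two properties, every $\theta\in G$ satisfies

$$
D^*(\theta\|\theta_{(k)})>20\,d_{8k}(\theta,\theta_{(k)}).
$$

By (R2), either $(\theta_{(k)},\theta)$ is not regular or $\theta$ defeats $\theta_{(k)}$. Events 2 and 3 now give $\Pi(G)\le e^{-k}$. ∎

**Lemma 1.** *For $t\ge1$, a fixed pair is regular at level $t$ with probability at least $1-4\Lambda e^{-t}$.*

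*Proof.* We may assume $\Delta>0$. Let $g_i$ be a function of $Z^i$ with $|g_i|\le B$, and put $v^2=n^{-1}\sum_i\mathbf E_i[g_i^2]$. For $0<\lambda\le1/B$, the inequality $e^x\le1+x+x^2$, valid for $x\le1$, shows that

$$\exp\sum_{j\le i}\big(\pm\lambda(g_j-\mathbf E_jg_j)-\lambda^2\mathbf E_j[g_j^2]\big)$$

is a supermartingale for either sign. So with probability at least $1-2e^{-t}$,

$$\Big|\frac1n\sum_i(g_i-\mathbf E_ig_i)\Big|\le\lambda v^2+\frac{t}{n\lambda}.$$

Take the largest $\lambda=2^{-j}/B$, $j\ge0$, with $\lambda v\le\sqrt{t/n}$. For this $\lambda$ the right side is at most $3v\sqrt{t/n}+Bt/n$. Since $v\le B$ and $t\ge1$, we have $j\le\lceil\frac12\log_2n\rceil$. In the i.i.d. case $j$ is not random for the two choices of $g_i$ below. In either case a union bound over $\Lambda$ values of $j$ suffices.

The choice $g_i=f_i$, $B=\Delta$ gives $|\hat D-D^*|\le3d_t$.

The choice $g_i=f_i^2$, $B=\Delta^2$ has $v\le\Delta\sigma$. With $y=\Delta\sqrt{t/n}$, it gives $|\hat\sigma^2-\sigma^2|\le3\sigma y+y^2$. If $\sigma\ge y$, dividing by $\hat\sigma+\sigma$ gives $|\hat\sigma-\sigma|\le4y$. If $\sigma<y$, the same bound holds because $\sigma,\hat\sigma\le3y$. Thus $|\hat d_t-d_t|\le4\Delta t/n\le\min\{d_t,\hat d_t\}$. ∎

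**Lemma 2.** *Fix the data, a level and a starting element, and make $M$ draws with replacements as in Algorithm 1. Let $a(\theta)$ be the prior mass of the elements that defeat $\theta$. For $0<x<1$, the final element has $a>x$ with probability at most $(1-x)^M$.*

*Proof.* Let $A(\theta)$ be the set of elements that defeat $\theta$, and let $R(\theta)=-\sum_i\ln p_\theta(Z_i\mid Z^{i-1})$. Defeat is transitive, because $\hat D$ is additive and $\hat d_t$ is a pseudometric. It also strictly decreases $R$. Hence

$$A(\theta')\subseteq A(\theta)\cap\{R<R(\theta')\}\qquad\text{for }\theta'\in A(\theta).$$

In particular, $a$ never increases during the run.

Suppose the current $\theta$ has $a(\theta)>x$. Choose a quantile $w$ with

$$\Pi(A(\theta)\cap\{R<w\})\le x\le\Pi(A(\theta)\cap\{R\le w\}).$$

With probability at least $x$, the next draw lies in $A(\theta)\cap\{R\le w\}$. It is then accepted and has $a\le x$. Iterating over the $M$ draws proves the claim. ∎

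**Proof of Theorem 2** We work on the event (5). The rest of the argument is deterministic, so it covers all submodels and parameters at once. Write $r(\theta)=D^*(q\|\theta)$. If $u>n$, then $r(\hat\theta)\le b\le C_\eta u/(n\eta)$ and we are done. So let $u\le n$, which gives $e^{u/n}\le1+2u/n$.

For real $x$,

$$e^{-x}\ge1-x+\frac{x^2}{2+x_+}.$$

For $x\le0$ this is Taylor's formula. For $x\ge0$ it is equivalent to $(2+x)e^{-x}-2+x\ge0$, and this function vanishes at 0 and is nondecreasing.

Apply the inequality to $x=\eta\ln(q/p_\theta)\le\eta b$, take $\mathbf E_i$, and average over $i$. By (2), every $\theta\in\Theta'$ satisfies

$$
\sigma^2(q,\theta)\le a\,\bar r(\theta),\qquad\text{where } a=\frac2\eta+b,\quad \bar r=r+\frac{2u}{n\eta}. \tag{11}
$$

In particular $\bar r\ge0$ on $\Theta'$.

Let $A=\{\theta\in\Theta':r(\theta)\le\varepsilon\}$. We may assume $\Pi(A)>0$. Take $t$ and $\theta\in A$ as in (6). Both $\theta$ and $\hat\theta$ lie in $\Theta'$, so the triangle inequality through $q$ and (11) give

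$$
\begin{aligned}
\bar r(\hat\theta)-\bar r(\theta)
&\le C_0\sqrt{\frac{at}{n}}\Big(\sqrt{\bar r(\hat\theta)}+\sqrt{\bar r(\theta)}\Big)+\frac{8C_0bt}{n}\\
&\le\frac{\bar r(\hat\theta)+\bar r(\theta)}2+(C_0^2+8C_0)\frac{at}{n}.
\end{aligned}
$$

Rearranging, $r(\hat\theta)\le3\varepsilon+4u/(n\eta)+3C_0^2at/n$. Since $a\le C_\eta/\eta$, this proves (7). ∎

**Proof of Corollary 1** Put $X_\theta=\eta\ln(q(Z)/p_\theta(Z))$ and $g(\theta)=-n\ln\mathbf E^*[e^{-X_\theta}]$. Condition (2) at $2\eta$ and Jensen's inequality give $g\ge-u/2$ on $\Theta'$. Let $Y=g+u/2\ge0$ and $F=-\ln\int_{\Theta'}e^{-Y}d\Pi$. By Jensen's inequality and independence,

$$0\le F\le\eta\operatorname{RED}_n(\eta;\Theta')+u/2. \tag{12}$$

If $u>n$, then (12) shows that the right side of (8) is at least $b$, and there is nothing to prove. Let $u\le n$.

We next bound $r$ by $g$, as in Lemma 2 of G12. For real $x$ and $w=1-e^{-x}$,

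$$x\le w+(\tfrac12+x_+)w^2.$$

For $x\le0$ this follows from $\ln(1+|w|)\ge|w|-w^2/2$. For $x\ge0$ it follows from the series $x=\sum_{j\ge1}w^j/j$.

Put $h=1-\mathbf E^*[e^{-X_\theta}]\le g(\theta)/n$. Then

$$\mathbf E^*[(1-e^{-X_\theta})^2]=2h+\mathbf E^*[e^{-2X_\theta}]-1\le2h+2u/n.$$

Consequently, for $\theta\in\Theta'$,

$$
\eta\,r(\theta)\le h+(\tfrac12+\eta b)(2h+2u/n)\le C_\eta\,\frac{g(\theta)+u}{n}.
$$

Let $A=\{\theta\in\Theta':Y\le F+1\}$. Since $e^{-F}\le\Pi(A)+e^{-F-1}$, we have $\Pi(A)\ge e^{-F-1}$. On $A$, the last display gives $r\le\varepsilon:=C_\eta(F+1+u/2)/(n\eta)$. Theorem 2 therefore yields

$$r(\hat\theta)\le\frac{C\,C_\eta}{n\eta}(F+u+t_\delta).$$

By (12), $F+u\le2(\eta\operatorname{RED}_n(\eta;\Theta')+u)$, which proves (8). Integrating the tail bound gives the statement in expectation. ∎

## A Additional Proofs

Parts (a) and (b) of Theorem 3 use product models with a common factor. For $x\in[0,1]$, let $\nu_x$ be the distribution of a bit $y'$ with $\nu_x(0)=e^{-1-x}$. Under $P^*$ this bit is always 0, so the factor contributes $x$ to the excess risk.

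If $\theta'$ differs from $\theta$ only in having $x'<x$, then $D^*(\theta'\|\theta)=\sigma=\Delta=x-x'$. Put $\gamma=(100C_0)^{-2}$. Since $\sigma\le\Delta$, every pair satisfies $C_0d_{\gamma n}\le\Delta/20$. For large $n$, Theorem 1 therefore gives, with probability at least $1-e^{1-\gamma n}$,

$$
\Pi\{\theta:D^*(\theta\|\hat\theta)>\Delta(\theta,\hat\theta)/20\}\le e^{-\gamma n}. \tag{13}
$$

**Proof of Theorem 3(a)** Let $z=(y,y')$, where $y\in\{\pm1\}$ is a fair coin under $P^*$. Let $\theta=(s,x)\in\{\pm1\}\times[0,1]$ have the uniform prior, and set

$$p_\theta(z)=\frac{e^{sy}}{2\cosh1}\,\nu_x(y').$$

The excess risk is $x$, and the two elements $(\pm1,0)$ are tied. The set in (13) contains all $(\hat s,x')$ with $x'<\hat x$. So $\hat x\le2e^{-\gamma n}$ on that event, which proves the upper bound.

For the lower bound, let $S_i=y_1+\dots+y_i$. After $i$ outcomes, the $\eta$-posterior mean of $s$ is $\tanh(\eta S_i)$. The posterior mean of $x$ is $m(\eta i)$, where $m(a)=1/a-1/(e^a-1)$ is decreasing and $m(0)=1/2$. Up to a term that does not depend on $\eta$, the score (3) equals $G_\eta+H_\eta$, where

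$$
G_\eta=\sum_{i=0}^{n-1}m(\eta i)\in\Big[0,\frac{C\ln n}{\eta}\Big],\qquad
H_\eta=\sum_{i=0}^{n-1}y_{i+1}\big(\operatorname{sgn}S_i-\tanh(\eta S_i)\big),
$$

with $\operatorname{sgn}0=0$. The sum $H_\eta$ is a martingale. Its quadratic variation is $Q_\eta=\sum_{i<n}\phi(S_i)$, where $\phi(j)=(1-\tanh(\eta|j|))^2\,\mathbf 1\{j\ne0\}$.

We have $\sum_j\phi(j)\le2/\eta$ and $\max_jP^*(S_i=j)\le C/\sqrt{i+1}$. Hence $\mathbf E[Q_\eta]\le C\sqrt n/\eta$, wherever the walk starts. The Markov property then gives $\mathbf E[Q_\eta^2]\le2(C\sqrt n/\eta)^2$.

Conversely, suppose $2\le1/\eta\le\sqrt n$. The local limit theorem gives $P^*(1\le|S_i|\le1/\eta)\ge c/(\eta\sqrt n)$ for $n/2\le i<n$. Hence $\mathbf E[Q_\eta]\ge c\sqrt n/\eta$.

For such $\eta$, Burkholder's inequality gives $\mathbf E[H_\eta^4]\le C(\mathbf E[H_\eta^2])^2$. By Hölder's inequality, $\mathbf E|H_\eta|\ge c(\mathbf E[H_\eta^2])^{1/2}$. Since $H_\eta$ has mean zero, its negative part has mean $\mathbf E|H_\eta|/2$. The Paley–Zygmund inequality now yields absolute constants $c_1,c_2>0$ with

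$$
P^*\big(H_\eta\le-c_1(\sqrt n/\eta)^{1/2}\big)\ge2c_2. \tag{14}
$$

Let $A$ be a large constant. For large $n$ the grid contains an $\eta_0\le1/2$ with $A\ln^2n\le\eta_0\sqrt n<2A\ln^2n$. Put $w=(\sqrt n/\eta_0)^{1/2}$. If $A$ is large enough, then $G_{\eta_0}\le Cw/\sqrt A\le c_1w/3$. Moreover, Chebyshev's inequality, summed over the geometric grid, gives

$$
P^*\big(H_\eta\le-c_1w/3\text{ for some grid point }\eta\ge A\eta_0\big)\le\frac{C}{c_1^2A}\le c_2.
$$

Combine this with (14) at $\eta_0$. With probability at least $c_2$, we have $G_{\eta_0}+H_{\eta_0}\le-2c_1w/3$, while $G_\eta+H_\eta>-c_1w/3$ for all grid points $\eta\ge A\eta_0$. On this event $\hat\eta<A\eta_0$. Every posterior $\Pi\mid Z^i,\hat\eta$ with $i\le n$ then has excess risk at least $m(A\eta_0n)\ge c/(\sqrt n\ln^2n)$. ∎

**Proof of Theorem 3(b)** The first factor is a variant of the construction of Grünwald and Langford (2007). Let $z=(y^{(1)},y^{(2)},\dots;y')$, where the $y^{(h)}$ are independent fair signs under $P^*$. For $\theta=(h,x)$, take densities relative to the fair-sign measure times counting measure:

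$$
p_{0,x}(z)=\nu_x(y'),\qquad p_{h,x}(z)=\frac{e^{y^{(h)}}}{\cosh1}\,\nu_x(y')\quad(h\ge1).
$$

Under the prior, $h$ and $x$ are independent, with $\pi(h)=1/((h+1)(h+2))$ and $\Pi(x\le\varepsilon)=e^{1-1/\varepsilon}$. The excess risk is $x+\mathbf 1\{h\ge1\}\ln\cosh1$, where $0.43<\ln\cosh1<0.44$. With $q=p_{0,0}$ we have $\mathbf E^*[p_\theta/q]=e^{-x}\le1$, so $\eta_{\rm crit}(0;\Theta)\ge1$. Every generalized posterior is a product over $h$ and $x$.

Let $\eta\le3$. The normalizing integral for $x$ is at least $\Pi(x\le n^{-1/2})e^{-3\sqrt n}=e^{1-4\sqrt n}$. So the set $\{x\le1/(5\sqrt n)\}$ has posterior mass at most $e^{-\sqrt n}\le1/2$. The excess risk is thus at least $1/(10\sqrt n)$.

Let $\eta>3$. With probability at least $1-1/e$, some $1\le h\le2^n$ has $y^{(h)}=1$ in all $n$ outcomes. This event does not depend on $\eta$. The unnormalized posterior weight of that $h$ is at least $4^{-n}e^{0.56\eta n}/3\ge1/3$, against $1/2$ for $h=0$. The excess risk is then at least $(2/5)\cdot0.43>1/10$.

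For Algorithm 1, work on the event (13). If $\hat h\ge1$, every $\theta=(0,x')$ with $x'\le1/4$ has $D^*(\theta\|\hat\theta)>0.18$ and $\Delta\le3$. These elements have prior mass $e^{-3}/2$, which contradicts (13) for large $n$. So $\hat h=0$.

The set in (13) then contains all $(0,x')$ with $x'<\hat x$. Hence $e^{1-1/\hat x}/2\le e^{-\gamma n}$, and so $\hat x\le1/(\gamma n)$. The complementary event has exponentially small probability and bounded risk. ∎

**Proof of Theorem 3(c)** Let $z\in\{-1,0,1\}$ and $p_\theta(z)=e^{\theta z}/(1+2\cosh1)$ for $\theta=\pm1$. Put

$$
N=\lfloor\tfrac1{16}\log_2n\rfloor,\qquad \tau=\tfrac12\ln N,\qquad n_k=16^k\lceil\sqrt n\rceil,\qquad\mu_k=\sqrt{\tau/n_k}.
$$

For large $n$ we have $\sum_{k=1}^Nn_k\le n$, $\mu_k\le1/2$ and $\tau\ge\max\{1,\frac13\ln\ln n\}$.

For $\omega\in\{\pm1\}^N$, the process $P_\omega$ runs in phases $k=1,\dots,N$. Phase $k$ consists of $n_k$ independent signs with mean $\omega_k\mu_k$. Call their sum $S_{(k)}$. The process *stops* after the first phase with $|S_{(k)}|\le1/\mu_k$. After stopping, or after phase $N$, all outcomes are 0. We draw $\omega$ uniformly at random.

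The likelihood ratio of phase $k$ against fair signs is

$$(1-\mu_k^2)^{n_k/2}\Big(\frac{1+\mu_k}{1-\mu_k}\Big)^{\omega_kS_{(k)}/2}.$$

The first factor is at least $e^{-\tau}$. On the stopping event, the second lies in $[e^{-3/2},e^{3/2}]$. For fair signs, the stopping event has probability at least $c/\sqrt\tau$, by the local limit theorem. So each phase that is reached stops the process with probability at least $c/\sqrt{N\tau}$. For large $n$, the process therefore stops with probability at least $1/2$.

Suppose it stops after phase $k$. The likelihood factorizes over the phases, so given the data each value of $\omega_k$ has probability at least $1/(1+e^3)>1/22$. Thus, with probability at least $1/44$, the process stops after some phase $k$ and $\tilde\theta=-\omega_k$. The same lower bound holds for some fixed $\omega$, and we take $P^*=P_\omega$.

On this event let $q=p_{\omega_k}$ and $\eta=\mu_k/4$. Summing geometric series gives

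$$
T:=\sum_{j\le k}n_j\le\tfrac{16}{15}n_k,\qquad
U:=\omega_k\sum_{j\le k}\omega_jn_j\mu_j\ge\tfrac23n_k\mu_k.
$$

For $\theta=-\omega_k$, the left side of (2) equals

$$
1+\frac{T(\cosh2\eta-1)-U\sinh2\eta}{n}\le1+\frac{4\eta^2T-2\eta U}{n}\le1.
$$

Hence $\eta\le\eta_{\rm crit}(0;\Theta)$. Finally,

$$
D^*(q\|\tilde\theta)=\frac{2U}{n}\ge\frac{4\tau}{3n\mu_k}=\frac{\tau}{3n\eta}\ge\frac{\ln\ln n}{9n\eta}.\qquad∎
$$
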